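\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{\textbf{Hardness of Bisections on the Real Line\\[.5ex]
for Rational Exponents between One and Two}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A minimum bisection of points on the real line can be found in polynomial time when each separated pair costs its distance.
We prove that the problem becomes NP-hard when the distance is raised to any fixed rational power $\alpha\in(1,2)$.
Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, it then has no algorithm polynomial in $N$ even for subsets of $\{0,\dots,N\}$, although such algorithms exist for both $\alpha=1$ and $\alpha=2$.
Our reduction simulates an arbitrary graph by exponentially small interactions between rigid clusters of points.
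We also show that for subsets of $\{0,\dots,N\}$ an additive error $\varepsilon$ is attainable in time quasi-polynomial in $N/\varepsilon$.
\end{abstract}

\section{Introduction}

Karpinski, Lingas and Sledneu solved MIN-BISECTION and related problems on the real line by dynamic programming~\cite{KLS12}, and extended the method to tree metrics~\cite{KLS13}.
Their recurrence rests on the triangle equality: the cost of a pair is the sum of the gaps between its points.
We ask how far this equality can be relaxed, by giving the pair $x,y$ the cost $|x-y|^\alpha$.
For $0<\alpha<2$, the problem is then to split a sample into two halves at minimum energy distance~\cite{SR13}.

The case $\alpha\le1$ is easy.
The case $\alpha=2$ is a form of PARTITION, so it is NP-hard but solvable in pseudo-polynomial time (cf.~\cite{GJ79,JKPV10}).
To our knowledge, no hardness result was known for any exponent in between.
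The closest results concern subset selection.
Minimizing kernel discrepancy is NP-hard when the reduction may choose the kernel~\cite{K26}.
Minimizing Riesz energy is NP-hard in the plane for certain fixed exponents~\cite{E26b,NE26}, but polynomial on the line~\cite{E26a}.

We show that MIN-BISECTION on the line is NP-hard for every fixed rational $\alpha\in(1,2)$ (Theorem~\ref{theo: np}).
Thus tractability ends exactly at the exponent of~\cite{KLS12}, unless $\mathrm P=\mathrm{NP}$.
For these exponents we also exclude pseudo-polynomial algorithms, under the nonuniform assumption $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ (Theorem~\ref{theo: small}).
Finally, we give a quasi-polynomial additive approximation (Theorem~\ref{theo: alg}).
It implies that no reduction with polynomial coordinates and an inverse polynomial gap could prove Theorem~\ref{theo: small}, unless NP has quasi-polynomial algorithms.

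\section{Preliminaries and General Setting}

Let $P$ be a finite set of reals of even size.
A \emph{bisection} is a map $\sigma:P\to\{-1,1\}$ with sum zero.
Its \emph{value} is the sum of $|x-y|^\alpha$ over the unordered pairs with $\sigma(x)\ne\sigma(y)$.
The problem MIN-BISECTION$_\alpha$ asks for a bisection of least value.
Its decision version compares this value with a given rational.

We first recall the two elementary cases, for which we claim no novelty.
For $0<\alpha<1$ we have $|x-y|^\alpha=\alpha(1-\alpha)\int_0^\infty\min(|x-y|,\lambda)\lambda^{\alpha-2}d\lambda$.
Here $2\min(|x-y|,\lambda)$ is the measure of the windows $[t,t+\lambda]$ that contain exactly one of $x,y$.
A window with $k$ points and sign sum $b$ separates $(k(|P|-k)+b^2)/2$ pairs of opposite signs.
Alternating signs minimize $b^2$ in all windows at once, so they are optimal.
By continuity, they are optimal for $\alpha=1$ too.
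For $\alpha=2$, the value is a constant plus $\frac12(\sum_x\sigma(x)x)^2$.

From now on, $\alpha\in(1,2)$ is a fixed rational and $s=2-\alpha\in(0,1)$.
Implied constants may depend on $\alpha$.
For step functions with bounded support, put
\[
E(h,h')=\iint h(t)h'(u)|t-u|^{-s}\,dt\,du,\qquad E(h)=E(h,h).
\]
We call these the \emph{interaction} and the \emph{energy}, and identify an interval with its indicator function.
The \emph{height function} of a bisection is $h(t)=\sum_{x\le t}\sigma(x)$.
Integrating by parts in both variables gives $\sum_{x,y}\sigma(x)\sigma(y)|x-y|^\alpha=-\alpha(\alpha-1)E(h)$.
Hence the value of $\sigma$ is
\begin{equation}\label{eq: value}
\frac14\sum_{x,y\in P}|x-y|^\alpha+\frac{\alpha(\alpha-1)}4E(h).
\end{equation}
The windows of length $\lambda$ containing both $t$ and $u$ have measure $\max(\lambda-|t-u|,0)$. Therefore
\begin{equation}\label{eq: window}
|t-u|^{-s}=s(s+1)\int_0^\infty\!\!\int_{\mathbb R}
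\mathbf 1\bigl[t,u\in[x,x+\lambda]\bigr]\,dx\,\lambda^{-s-2}d\lambda .
\end{equation}
We write $(z)_a=z(z+1)\cdots(z+a-1)$.

\section{The Reduction}

We reduce from MAX-CUT in simple graphs, which is NP-hard~\cite{GJS76}.
The plan is the following.
The points are the endpoints of short intervals, and an optimal height function is $\pm1$ on these intervals and zero elsewhere.
Each vertex is represented by a cluster of intervals whose signs are forced up to a common flip.
The clusters are placed far apart, so they interact only through their moments.
Small changes in the lengths of the intervals let us prescribe many moments without affecting the forced signs.
We prescribe them so that the interactions between the clusters are almost proportional to the adjacency matrix.

Let $G$ have the vertices $1,\dots,n$ and the adjacency matrix $(A_{ij})$.
We may assume that $n$ is sufficiently large.
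Let $T$ be the least prime above $n^{22}$, and set
\[
\kappa=\lceil14/s\rceil,\quad m=T^\kappa,\quad \ell=m^{11},\quad
L=m^\kappa\ell,\quad W=mL,\quad D=W^4 .
\]
All these numbers are polynomially bounded in $n$.
Note that $m^s\ge T^{14}$ and $(L/\ell)^s\ge m^{14}$.
We shall also use an integer $r$ with $2n^7\le r<T$, to be specified later, and $\rho=\lfloor r/2\rfloor$.

A \emph{comb} is a sequence of integers $0=y_0<y_1<\dots<y_m=W$ whose consecutive differences lie in $[L/3,2L]$.
A \emph{cluster of scale} $w\in(0,m^7]$ on this comb consists of the following signed intervals.
\begin{itemize}
\item For each $1\le k<m$, there is a \emph{tooth} $[y_k,y_k+w(1+e_k)]$ of sign $(-1)^k$, where $|e_k|\le T^4/m$.
\item If $w=m^7$, there may also be up to $m^3$ distinct \emph{grains} in total.
A grain of the $k$-th tooth is an interval $[y_k+i\ell,y_k+i\ell+1]$ with an integer $1\le i\le m^3$. Its sign is $-(-1)^k$.
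\end{itemize}
Grains will be needed only in Section~\ref{sec: small}.
We identify a cluster with the signed sum of its intervals, a step function supported in $[0,W]$.
Given clusters $h_1,\dots,h_n$ of the same scale $w$, we translate $h_j$ by $jD$ and let $P$ be the set of all endpoints.

\begin{lemma}\label{lem: rigid}
The height function of every minimum bisection of $P$ has the form $\sum_j\epsilon_jh_j(t-jD)$ with $\epsilon_j\in\{-1,1\}$.
\end{lemma}

\begin{proof}
Every choice of signs for the intervals defines a bisection.
Independent random signs give the expected energy $\sum_IE(I)=O(nm^3w^\alpha)$.
On the other hand, by~\eqref{eq: window},
\[
E(h)=s(s+1)\int_0^\infty\!\!\int_{\mathbb R}\Bigl(\int_x^{x+\lambda}h\Bigr)^2dx\,\lambda^{-s-2}d\lambda .
\]
The gaps between the intervals have length at least $\ell/2$.
If a height function is nonzero on a gap, the windows inside that gap contribute $\Omega(\ell^\alpha)=\Omega(m^4w^\alpha)$.
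So an optimal height function vanishes on all gaps and is $\pm1$ on each interval.

The interaction of a grain with its own tooth has absolute value at least $(w/2)(2m^3\ell)^{-s}\ge m^4\ell^{-s}/4$.
Its other interactions total $O(nm^3\ell^{-s}+nmwL^{-s})=o(m^4\ell^{-s})$.
Hence in an optimal solution each grain has the sign opposite to that of its tooth, as otherwise we could flip it.

It remains to show that the signs $\sigma_k$ of the teeth in one cluster alternate.
Call $\{k,k+1\}$ a \emph{defect} if $\sigma_k=\sigma_{k+1}$, and suppose that there are $\nu\ge1$ defects.
Change the signs to $\sigma_k^*=(-1)^k$, flipping the grains together with their teeth.
Interactions within the group formed by a tooth and its grains do not change.
The other interactions in the cluster that involve a grain, if there are grains, total $O(m^4wL^{-s})$.
The interactions with other clusters total $O(nm^2w^2D^{-s})$.
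Replacing the teeth by point masses at the $y_k$ in their mutual interactions causes an error $O(m^2w^3L^{-s-1})$.
All three amounts are $o(w^2L^{-s})$.

Put $K_{kl}=(|y_k-y_l|/L)^{-s}$, and call $k,l$ \emph{opposed} if $\sigma_k\sigma_l\ne(-1)^{k+l}$.
We have shown that the energy decreases by $2w^2L^{-s}(H+o(1))$, where
\[
H=-2\sum_{k<l\ \mathrm{opposed}}(-1)^{k+l}\bigl(1+(e_k+e_l)+e_ke_l\bigr)K_{kl}.
\]
Split $H=H_0+H_1+H_2$ according to the three terms in the parentheses.

Apply~\eqref{eq: window} to the points $y_k/L$.
It expresses $2H_0$ as the integral over all windows of $(\sum\sigma_k)^2-(\sum\sigma^*_k)^2$, the sums being over the points in the window.
The integrand is nonnegative by parity.
It equals $4$ on the windows that contain exactly the two points of a defect.
For each defect, these windows have weight $\Omega(1)$.
Thus $H_0=\Omega(\nu)$.

For each $l$ we have $\sum_{k\ne l}K_{kl}=O(m^{1-s})$, so $|H_2|=O(T^8m^{-s})=o(1)$.
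To bound $H_1$, fix $k$ and split the indices $l$ opposed to $k$ into maximal runs of consecutive indices.
On each run $K_{kl}$ is monotone in $l$.
So the sum of $(-1)^lK_{kl}$ over the run is bounded in absolute value by its term nearest to $k$, and the index of this term belongs to a defect.
At most $2\nu$ indices belong to defects.
Summing over $k$ gives $|H_1|=O((T^4/m)\nu m^{1-s})=o(\nu)$.
Hence the energy decreases, a contradiction.
\end{proof}

Next, we express the interaction of two clusters through their moments.
Let $\mu_p(h)=\int h(t)t^pdt$ and $S=W^{\lfloor\rho/2\rfloor}$.
For a cluster $h$ of scale $w$, define the sequence $\hat h$ by
\[
\hat h_p=\frac{\mu_p(h)}{wSD^{p-\rho}}\qquad(p\ge0).
\]
For sequences $\xi,\xi'$ and an integer $\delta\ge1$, put $\|\xi\|=\sum_p2^p|\xi_p|$ and
\[
\Gamma_\delta(\xi,\xi')=\sum_{p,p'\ge0}\frac{(s)_{p+p'}}{p!\,p'!}(-1)^{p'}\delta^{-s-p-p'}\xi_p\xi'_{p'} .
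\]
Since $(s)_{p+p'}\le(p+p')!$, we have $|\Gamma_\delta(\xi,\xi')|\le\|\xi\|\,\|\xi'\|$.
The binomial series for $((j-i)D+u-t)^{-s}$ gives, for $i<j$,
\begin{equation}\label{eq: multipole}
E\bigl(h_i(\cdot-iD),h_j(\cdot-jD)\bigr)=\eta\,\Gamma_{j-i}(\hat h_i,\hat h_j),
\qquad\eta=w^2S^2D^{-s-2\rho}.
\end{equation}
Let $B=n^4$.
Call a rational sequence $\xi$ \emph{admissible} if it is supported on $\{\rho,\dots,\rho+B\}$ and $\|\xi\|\le n^{3\rho}$.

\begin{lemma}\label{lem: design}
One can compute in polynomial time admissible sequences $\xi^1,\dots,\xi^n$ such that $|\Gamma_{j-i}(\xi^i,\xi^j)-A_{ij}|\le n^{-3}$ for all $i<j$.
\end{lemma}

\begin{proof}
Let $\gamma=(s)_{2\rho}/\rho!^2$, so that $s\le\gamma\le4^\rho$.
For $1\le\delta<n$ and $0\le a,b\le B$, put
\[
u_{\delta,a}(b)=\frac{(s+2\rho)_{a+b}}{(\rho+1)_a(\rho+1)_b}\,\delta^{-a}(-\delta)^{-b}.
\]
For sequences supported on $\{\rho,\dots,\rho+B\}$,
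\begin{equation}\label{eq: rows}
\Gamma_\delta(\xi,\xi')=(-1)^\rho\gamma\,\delta^{-s-2\rho}\sum_{a,b}u_{\delta,a}(b)\,\xi_{\rho+a}\xi'_{\rho+b}.
\end{equation}

We claim that for any $J\le n^2$ distinct pairs $(\delta_\nu,a_\nu)$, the rows $(u_{\delta_\nu,a_\nu}(b))_{b=1}^B$ are linearly independent.
After scaling rows and columns, their entries become $f_\nu(s+2\rho+b)$, where $f_\nu(z)=\delta_\nu^{-z}(z)_{a_\nu}$.
With the columns indexed by $c=0,\dots,J-1$, we have
\[
\det\bigl(f_\nu(z+c)\bigr)=\frac{\prod_\nu f_\nu(z)}{\prod_c(z)_c}\,\Delta(z),
\qquad\Delta(z)=\det\bigl(\delta_\nu^{-c}(z+a_\nu)_c\bigr).
\]
Casorati's theorem~\cite{MT33} states that meromorphic functions for which the left side vanishes identically are linearly dependent over the meromorphic functions of period one.
Restricted to a generic progression $z_0+\mathbb N$, this would be a nontrivial relation with constant coefficients.
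That is impossible, since the $f_\nu$ have pairwise different orders of growth.
So $\Delta$ is a nonzero polynomial of degree at most $\binom J2$.
It is nonzero at $s+2\rho+b$ for some $1\le b\le\binom J2+1$.
The columns $b,\dots,b+J-1\le B$ then form a nonsingular matrix, which proves the claim.

We construct the $\xi^j$ in order, so that $\xi^j_\rho=1$ and $\xi^j$ has at most $n$ nonzero entries.
For $i<j$, let $t_i$ be a rational within $4^{-\rho}n^{-4}$ of $(-1)^\rho A_{ij}(j-i)^{s+2\rho}/\gamma$.
Set $\beta_0=1$ and consider the following equations in $\beta_1,\dots,\beta_B$:
\begin{equation}\label{eq: system}
\sum_a\xi^i_{\rho+a}\sum_{b=0}^Bu_{j-i,a}(b)\beta_b=t_i\qquad(i<j).
\end{equation}
They hold if the inner sum is $t_i$ for $a=0$, and is zero for all other $a$ with $\xi^i_{\rho+a}\ne0$.
This stronger system has at most $n^2$ equations, so it has full row rank by the claim.
Each row of coefficients becomes integral, with entries at most $\rho^{O(B)}$ in absolute value, after multiplication by an integer of size $\rho^{O(B)}$.
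By Cramer's rule and $\rho\ge n^7$, there is a solution with
\[
\sum_b|\beta_b|\le\rho^{O(n^6)}n^{2\rho+1}\le2^\rho n^{2\rho+1}.
\]

Now minimize $\sum_b|\beta_b|$ subject only to~\eqref{eq: system}, by linear programming.
A basic optimal solution obeys the same bound and has at most $j-1$ nonzero entries among $\beta_1,\dots,\beta_B$.
Let $\xi^j_{\rho+b}$ be $\beta_b$ rounded towards zero to a multiple of $2^{-\rho^2}$.
This keeps all bit lengths polynomial, and $\|\xi^j\|\le2^{2\rho+B}n^{2\rho+1}\le n^{3\rho}$.
By~\eqref{eq: rows}, the error in $\Gamma_{j-i}$ was at most $n^{-4}$ before rounding.
Rounding adds at most $n^{3\rho+1}2^{\rho+B-\rho^2}\le n^{-4}$.
\end{proof}

We say that a cluster $h$ \emph{realizes} an admissible sequence $\xi$ if $\sum_{p<r}2^p|\hat h_p-\xi_p|\le T^{-\rho}$.

\begin{lemma}\label{lem: value}
Suppose that clusters $h_1,\dots,h_n$ of a common rational scale, with rational endpoints, realize the sequences of Lemma~\ref{lem: design}.
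Then the minimum value of a bisection of $P$ is
\[
C-\alpha(\alpha-1)\,\eta\,\bigl(\mathrm{maxcut}(G)+\vartheta\bigr),\qquad|\vartheta|\le1/n,
\]
where $C$ can be computed from $G$ and the clusters to polynomially many bits in polynomial time.
\end{lemma}

\begin{proof}
The intervals of a cluster $h$ have total length at most $3mw$.
For $p\ge r$ we have $D^{p-\rho}\ge W^{2p}$, so $|\hat h_p|\le3mW^{-p}$.
It follows that $\|\hat h_j-\xi^j\|\le2T^{-\rho}$.
As $T>n^{22}$ and $\|\xi^j\|\le n^{3\rho}$, we obtain $|\Gamma_{j-i}(\hat h_i,\hat h_j)-A_{ij}|\le2n^{-3}$.
By~\eqref{eq: multipole}, the energy of $\sum_j\epsilon_jh_j(\cdot-jD)$ is therefore within $2\eta/n$ of
\[
\sum_jE(h_j)+2\eta\sum_{i<j}A_{ij}-4\eta\sum_{i<j,\ \epsilon_i\ne\epsilon_j}A_{ij}.
\]
Lemma~\ref{lem: rigid} and~\eqref{eq: value} give the formula.
The constant $C$ is an explicit rational combination of polynomially many $\alpha$-th powers of rationals.
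\end{proof}

It remains to construct the clusters.
For a polynomial $f$ of degree less than $T$, possibly complex, let $\|f\|_\infty$ be the maximum of $|f|$ on $[0,W]$.
Markov's inequality gives
\begin{equation}\label{eq: markov}
\|f'\|_\infty\le2T^2\|f\|_\infty/W .
\end{equation}
In particular, $|f|\ge\|f\|_\infty/2$ on some subinterval of $[0,W]$ of length $W/(4T^2)$.

\begin{lemma}\label{lem: weights}
Let a comb and rationals $\tau_0,\dots,\tau_{r-1}$ be given, with $\tau_0=0$ and $|\tau_p|\le W^{3p/4}$.
One can compute in polynomial time rationals $e_k$ with $|e_k|=O(T^3/m)$ such that
\[
\sum_{k=1}^{m-1}(-1)^k(1+e_k)\,y_k^p=\tau_p\qquad(0\le p<r).
\]
\end{lemma}

\begin{proof}
For a real polynomial $f$ of degree less than $r$, put
\[
\Psi(f)=\sum_p\tau_pf^{(p)}(0)/p!-\sum_k(-1)^kf(y_k).
\]
By repeated use of~\eqref{eq: markov}, the first sum has absolute value at most $\sum_{p\ge1}(2T^2W^{-1/4})^p\|f\|_\infty\le\|f\|_\infty$.
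The second is bounded by $\|f\|_\infty$ plus the total variation of $f$, and so is $O(T\|f\|_\infty)$.
Moreover, $|f(y_k)|\ge\|f\|_\infty/2$ for $\Omega(m/T^2)$ indices $k$.
Thus $|\Psi(f)|\le O(T^3/m)\sum_k|f(y_k)|$.
By the duality of the $\ell_1$ and $\ell_\infty$ norms, there are $e_k$ of the stated size such that $\Psi(f)=\sum_k(-1)^ke_kf(y_k)$ for all these $f$.
This is the required system of equations, and the $e_k$ can be found by linear programming.
\end{proof}

For admissible $\xi$, we shall use the bound
\begin{equation}\label{eq: target}
|SD^{p-\rho}\xi_p|\le W^{\rho/2+4B}n^{3\rho}\le\tfrac12W^{3\rho/4}.
\end{equation}

\begin{theorem}\label{theo: np}
For every fixed rational $\alpha\in(1,2)$, MIN-BISECTION$_\alpha$ is NP-hard for sets of integers written in binary.
\end{theorem}

\begin{proof}
Take $r=2n^7$, the comb $y_k=kL$, the scale $w=W^{-5r}$, and no grains.
For each sequence $\xi=\xi^j$, apply Lemma~\ref{lem: weights} with $\tau_p=SD^{p-\rho}\xi_p$, as~\eqref{eq: target} permits.
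For $p<r$, the integral of $t^p$ over the $k$-th tooth is within $4w^2rW^r$ of $w(1+e_k)y_k^p$.
Hence the resulting cluster $h$ satisfies
\[
\sum_{p<r}2^p|\hat h_p-\xi_p|\le2^r\cdot4mwrW^rD^\rho\le2^{r+2}mrW^{-2r}\le T^{-\rho}.
\]
So Lemma~\ref{lem: value} applies.
All coordinates have polynomial bit length, and $\log(1/\eta)$ is polynomial.
Multiplying the coordinates by a common denominator multiplies all values by one known factor.
For any given $k$, we can thus compute a rational threshold that separates the cases $\mathrm{maxcut}(G)\ge k$ and $\mathrm{maxcut}(G)\le k-1$.
\end{proof}

The same instances show the hardness of a weighted MAX-CUT problem on the line.

\begin{corollary}
Fix a rational $s\in(0,1)$.
Given distinct integers $x_k$ and positive rationals $w_k$ in binary, it is NP-hard to minimize $\sum_{k<l}\sigma_k\sigma_lw_kw_l|x_k-x_l|^{-s}$ over all $\sigma_k\in\{-1,1\}$.
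\end{corollary}

\begin{proof}
Take the left endpoints and the lengths of all the teeth in the last proof, before scaling.
For every choice of signs, the energy is a constant plus twice this sum, up to an error $O(n^2m^2w^3)$.
Since $\eta\ge w^2W^{-4r-4}$, the error is $o(\eta)$.
Now apply Lemmas~\ref{lem: rigid} and~\ref{lem: value}.
\end{proof}

\section{The Reduction with Small Coordinates}\label{sec: small}

The teeth above have lengths of exponential precision.
We now take $w=m^7$ and round the lengths to integers.
This destroys the moments, and we repair them with grains.
We first show that a small integer combination of unit intervals, at positions known in advance, has exactly the moments of the error.
We then replace each of these unit intervals by grains, placed next to teeth of the appropriate signs.

We identify a polynomial $Z=\sum_tZ_tX^t$ with the step function equal to $Z_t$ on $[t,t+1)$, and write $\|Z\|_1=\sum_t|Z_t|$.
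Then
\begin{equation}\label{eq: mgf}
\sum_p\mu_p(Z)z^p/p!=Z(e^z)(e^z-1)/z .
\end{equation}
So $\mu_0(Z),\dots,\mu_{r-1}(Z)$ depend only on $Z$ modulo $(X-1)^r$.

There are $2^T$ polynomials of degree less than $T$ with coefficients $0,1$.
The vector of their first $2n^7$ Taylor coefficients at $1$ takes only $2^{O(n^{14}\log n)}$ values.
Subtract two polynomials with the same vector, and divide by a signed power of $X$.
We obtain a polynomial
\[
q=\sum_{j<T}q_jX^j,\qquad q_j\in\{-1,0,1\},\quad q_0=1,
\]
with a zero of order at least $2n^7$ at $1$.
In this section, $r$ is the exact order of that zero.
The polynomial $q$ depends only on $n$.
It is the only object that we do not construct in polynomial time.

Let $g$ be the monic greatest common divisor of $q(X),q(X^2),\dots,q(X^T)$.
It has a zero of order exactly $r$ at $1$.
If $g(\zeta)=0$, then $\zeta\ne0$, and two of the roots $\zeta,\zeta^2,\dots,\zeta^T$ of $q$ coincide.
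So $\zeta$ is a root of unity of order less than $T$.
Thus $g$ is a product of cyclotomic polynomials.
In particular, $g\in\mathbb Z[X]$, and $g(X)$ divides $g(X^T)$ because $T$ is prime.

Write $W=T^{i_0+9}$, where $i_0$ is a constant, and let
\[
Y=\{kT^i:\ 0\le k<T^9,\ 0\le i\le i_0\}.
\]
Then $|Y|=O(T^9)$.
A polynomial is \emph{supported on} $Y$ if all its exponents lie in $Y$.

\begin{lemma}\label{lem: round}
Let $Z\in\mathbb Z[X]$, and let $c'$ be a rational polynomial supported on $Y$ with $c'\equiv Z\pmod g$.
Given $q$, $Z$ and $c'$, one can compute in polynomial time an integer polynomial $c$ supported on $Y$ with $c\equiv Z\pmod{(X-1)^r}$ and $\|c\|_1\le\|c'\|_1+T|Y|$.
\end{lemma}

\begin{proof}
Call a polynomial $X^aq(X^d)$ with $d\ge1$ \emph{short} if it is supported on $Y$.
We claim that every multiple $f$ of $g$ supported on $Y$ is a linear combination of short polynomials.

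Suppose first that $\deg f<T^9$.
A generic linear combination $q^*$ of $q(X),\dots,q(X^T)$ has $\gcd(q,q^*)=g$.
So $f=f_1q+f_2q^*$ with $\deg f_2<T$.
As $\deg q(X^d)<T^2$ for $d\le T$, this expresses $f$ through polynomials $X^aq(X^d)$ of degree less than $T^9$.

In general, we use induction on the largest level $i$ needed for the support of $f$.
For $i\ge1$, write the part of $f$ on level $i$ as $f_0(X^{T^i})$ with $\deg f_0<T^9$.
Let $\bar f_0$ be the remainder of $f_0$ modulo $g$.
By the first case, $(f_0-\bar f_0)(X^{T^i})$ is a combination of short polynomials.
It is also a multiple of $g$, since $g(X)$ divides $g(X^{T^i})$.
Subtracting it from $f$ replaces the part on level $i$ by $\bar f_0(X^{T^i})$, which is supported on level $i-1$.
This proves the claim.

Let $\bar Z\in\mathbb Z[X]$ be the remainder of $Z$ modulo $g$.
It is supported on $Y$.
Write $c'-\bar Z$ as a combination of at most $|Y|$ short polynomials, round the coefficients of the combination to integers, and add $\bar Z$.
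The result is the required $c$, because short polynomials are divisible by $(X-1)^r$ and have norm at most $T$.
\end{proof}

For a sequence $F$, put $\langle Z,F\rangle=\sum_tZ_tF(t)$.
A real sequence that annihilates all multiples of $g$ satisfies a linear recurrence with the characteristic polynomial $g$. So it has the form
\begin{equation}\label{eq: dual}
F(t)=\sum_{g(\zeta)=0}\zeta^tf_\zeta(t),
\end{equation}
where $f_\zeta$ is a polynomial of degree less than the multiplicity of $\zeta$ in $g$.

\begin{lemma}\label{lem: dual}
If $|F|\le1$ on $Y$, then $\|f_\zeta\|_\infty=O(T)$ for every $\zeta$ in~\eqref{eq: dual}.
\end{lemma}

\begin{proof}
Let $\omega\ne1$ be a root of unity of order less than $T^2$.
Then $|1-\omega|\ge4/T^2$.
Summation by parts over any range of consecutive integers gives
\begin{equation}\label{eq: abel}
\Bigl|\sum_k\omega^k\phi(k)\Bigr|\le T^2\bigl(\max|\phi|+\operatorname{Var}\phi\bigr),
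\end{equation}
where $\operatorname{Var}$ denotes total variation on the range.

Put $M=\max_\zeta\|f_\zeta\|_\infty$, and expand $\sum_{k<T^9}|F(kT^{i_0})|^2$ by~\eqref{eq: dual}.
The diagonal terms contribute $\Omega(T^7M^2)$, by the remark after~\eqref{eq: markov}.
For $\zeta\ne\zeta'$, the order of $\zeta/\zeta'$ is less than $T^2$ and prime to $T$.
So~\eqref{eq: abel} applies with $\omega=(\zeta/\zeta')^{T^{i_0}}$.
Together with~\eqref{eq: markov}, it bounds each of the fewer than $T^2$ cross terms by $O(T^4M^2)$.
Hence the whole sum is $\Omega(T^7M^2)$.
It is also at most $T^9$, so $M=O(T)$.
\end{proof}

\begin{lemma}\label{lem: integer}
Given $q$ and an admissible $\xi$, one can compute in polynomial time a cluster of scale $w=m^7$ with integer endpoints that realizes $\xi$.
\end{lemma}

\begin{proof}
\emph{The target.}
Let $\tilde q=q/(X-1)^r\in\mathbb Z[X]$.
Then $\tilde q(1)=\sum_jq_j\binom jr$, so $1\le|\tilde q(1)|\le T^{r+1}$.
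By~\eqref{eq: mgf}, the moments of $\tilde q\cdot(X-1)^p$ of order less than $p$ vanish, and its $p$-th moment is $p!\,\tilde q(1)$.
Choosing integers $b_\rho,\dots,b_{r-1}$ one after another, we obtain $R=\tilde q\sum_pb_p(X-1)^p$ such that $\mu_p(R)=0$ for $p<\rho$ and
\[
|\mu_p(R)-wSD^{p-\rho}\xi_p|\le p!\,|\tilde q(1)|\le T^{5\rho}\qquad(\rho\le p<r).
\]
Each step adds only polynomially many bits to the $b_p$.
Since $2^rT^{5\rho}/S\le T^{-\rho}$, it suffices to construct a cluster congruent to $R$ modulo $(X-1)^r$.

\emph{The comb.}
For every $v\in Y$ and $\theta\in\{-1,1\}$, choose an integer $d_{v,\theta}$ with $10L\le|d_{v,\theta}|\le W/(4T)$, positive if $v\le W/2$ and negative otherwise.
For $j\ge1$ with $q_j\ne0$, call $v+jd_{v,\theta}$ a \emph{site} of sign $-\theta q_j$.
There are $O(T^{10})$ sites, and they lie in $[10L,W-10L]$.
We can choose the $d_{v,\theta}$ greedily so that the sites are at least $10L$ apart.
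Indeed, each earlier site excludes $O(TL)$ values, while $\Omega(mL/T)=\Omega(T^{13}L)$ values are available.

Start with $y_k=kL$.
For each site $z$, pick $k$ such that $|z-kL|\le L$ and $(-1)^k$ is the sign of $z$.
Move $y_k$ to $z$, and move $y_{k-1}$ and $y_{k+1}$ by $\lfloor(z-kL)/2\rfloor$.
The result is a comb in which every site is the left endpoint of a tooth of the same sign.

\emph{The teeth.}
Apply Lemma~\ref{lem: weights} with $\tau_p=\mu_p(R)/w$.
Its assumption holds by~\eqref{eq: target} and $T^{5\rho}\le W^{3\rho/4}/2$.
Round each length $w(1+e_k)$ to the nearest integer.
The relative deviation from $w$ stays below $T^4/m$.
Let $U\in\mathbb Z[X]$ be the signed sum of these teeth.

\emph{The error.}
We bound $\langle U-R,F\rangle$ for a real $F$ of the form~\eqref{eq: dual} with $|F|\le1$ on $Y$.
Consider first a term with $\zeta\ne1$.
It annihilates $R$, since $g/(X-1)^r$ divides $\tilde q$.
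By~\eqref{eq: abel}, \eqref{eq: markov} and Lemma~\ref{lem: dual}, its sum over one tooth is $O(T^5)$.
So all these terms contribute $O(mT^6)$.

For $\zeta=1$, let $f$ be the polynomial of degree less than $r$ with $\int_t^{t+1}f=f_1(t)$.
Applying~\eqref{eq: markov} on a unit subinterval of $[0,W]$ that contains a maximum of $|f|$ gives $\|f\|_\infty\le2\|f_1\|_\infty=O(T)$.
By the choice of the $\tau_p$,
\[
\langle U-R,f_1\rangle=\int Uf-\sum_k(-1)^kw(1+e_k)f(y_k).
\]
Each tooth contributes $O((1+w^2T^2/W)\|f\|_\infty)=O(T)$ to this difference.
Altogether, $|\langle U-R,F\rangle|=O(mT^6)$.

By linear programming duality, the maximum of $\langle U-R,F\rangle$ over these $F$ equals the minimum of $\|c'\|_1$ over the polynomials $c'$ supported on $Y$ with $c'\equiv U-R\pmod g$.
Compute a minimizer and apply Lemma~\ref{lem: round}.
We obtain integers $c_v$, $v\in Y$, with
\[
\sum_vc_vX^v\equiv U-R\pmod{(X-1)^r},\qquad\sum_v|c_v|=O(mT^6+T^{10})\le m^2 .
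\]

\emph{The grains.}
For each $v$ with $c_v\ne0$, let $\theta$ be the sign of $c_v$, and add to $U$ the polynomial
\[
\sum_{i=1}^{|c_v|}\theta X^v\bigl(q(X^{d_{v,\theta}+i\ell})-1\bigr)
=\sum_{i=1}^{|c_v|}\ \sum_{j\ge1}\theta q_jX^{v+jd_{v,\theta}+ij\ell}.
\]
It is congruent to $-c_vX^v$ modulo $(X-1)^r$, also when $d_{v,\theta}<0$.
Each nonzero term is a unit interval that starts $ij\ell\le m^3\ell$ to the right of a site and has the sign opposite to that site.
So it is a grain.
These grains are distinct, and there are at most $Tm^2\le m^3$ of them in total.
The resulting cluster is congruent to $U-(U-R)=R$.
\end{proof}

\begin{theorem}\label{theo: small}
Fix a rational $\alpha\in(1,2)$.
Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no algorithm solves MIN-BISECTION$_\alpha$ for all $P\subseteq\{0,\dots,N\}$ in time polynomial in $N$, even if an additive error $2^{-N}$ is allowed.
\end{theorem}

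\begin{proof}
Take $q$ as the advice for graphs with $n$ vertices.
Lemmas~\ref{lem: design} and~\ref{lem: integer} construct in polynomial time a set $P\subseteq\{0,\dots,N\}$ with $N=(n+1)D=n^{O(1)}$.
Since $\eta\ge D^{-T-1}$, we have $2^{-N}=o(\eta)$.
By Lemma~\ref{lem: value}, an estimate of the minimum value with error $O(2^{-N})$ determines $\mathrm{maxcut}(G)$.
So the algorithm would give polynomial size circuits for MAX-CUT.
\end{proof}

\section{The Approximation Algorithm}

The left to right dynamic programming of~\cite{KLS12} survives in an approximate form.
Besides the balance of a prefix, we record a rounded description of its influence on the remaining points.

\begin{theorem}\label{theo: alg}
Fix a rational $\alpha\in(1,2)$.
For $P\subseteq\{0,\dots,N\}$ and $0<\varepsilon\le1/2$, a bisection whose value exceeds the minimum by at most $\varepsilon$ can be found in time $2^{O(\log^3(N/\varepsilon))}$.
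\end{theorem}

\begin{proof}
Let $\Lambda=\log(N/\varepsilon)$, and let $\delta$ be a sufficiently small constant multiple of $\varepsilon/N^2$.
A partial solution at stage $t\in\{0,\dots,N+1\}$ assigns signs to $P\cap[0,t)$.
It determines $h$ on $[0,t)$, the energy $e$ of this restriction, and the function $\phi(u)=\int_0^th(v)(u-v)^{-s}dv$ for $u>t$.
A completion whose height function is $h'$ on $[t,N+1]$ has the energy $e+2\int h'\phi+E(h')$.
Partial solutions with the same sign sum admit the same functions $h'$, and $|h'|\le N$.

The function $\phi$ is analytic and is $O(N^2)$ in the half-plane $\operatorname{Re}u>t$.
Omit an initial piece of $[t,N+1]$ whose length is a small constant multiple of $\delta/N^2$.
Cover the rest by $O(\Lambda)$ intervals $[t+2^i,t+2^{i+1}]$, $i\in\mathbb Z$.
On such an interval, with midpoint $u_0$, expand $\phi$ in powers of $(u-u_0)/2^i\in[-1/2,1/2]$.
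By Cauchy's estimate, the coefficients are $O(N^2)$.
So $O(\Lambda)$ coefficients per interval, each given to $O(\Lambda)$ bits, determine $\phi$ within $\delta$ in $L^1[t,N+1]$.
These data and the sign sum form the \emph{signature} of the partial solution.
There are $2^{O(\Lambda^3)}$ signatures.
The coefficients and $e$ are explicit sums of powers, so a signature and an estimate of $e$ within $\delta$ can be computed in time polynomial in $N$ and $\Lambda$.

At each stage, extend the stored solutions in all possible ways.
For each signature, keep one solution with the least estimate of $e$.
This increases the energy of the best completion by $O(N\delta)$ per stage, and by at most $\varepsilon/2$ in total.
At the end, output the stored solution of sign sum zero with the least estimate.
The theorem follows from~\eqref{eq: value}.
\end{proof}

\section{Final Remarks}

We have not proved strong NP-hardness under uniform reductions.
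It would follow from a polynomial time construction of $q$, that is, of Prouhet--Tarry--Escott solutions with the parameters of Section~\ref{sec: small}.
Our arguments also do not cover the exponents $\alpha>2$, for which the energy is no longer positive definite.

\section{Acknowledgments}

Several ingredients are borrowed.
Encoding spins by tight groups of points and estimating their interactions by multipole expansions appears in Emmerich's planar reduction~\cite{E26b}.
The pigeonhole argument for $q$ goes back to Bloch and P\'olya~\cite{BP32}, and Prouhet--Tarry--Escott solutions were used for a hardness proof in~\cite{GGG18}.
The last step of Lemma~\ref{lem: round} is standard lattice rounding~\cite{B86}.
Theorem~\ref{theo: alg} combines the trimming of states~\cite{IK75} with expansions of the kind used in the fast multipole method~\cite{GR87}.

\end{document}
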